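# Optimal Number of Measurements for Recovery of k-Sparse Signals with Partial Support Information via Weighted ℓ_p (0 < p ≤ 1) Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricted isometry conditions for weighted $\ell_p$ minimization guarantee recovery for all support estimates of a given size and accuracy at once. We determine how many measurements such a guarantee costs. When the accuracy is at least 50%, or the weight is zero, the minimum over all matrices is $K+pK\log(en/K)/\log(e/\sigma_*)$ up to absolute constants. Here $K$ is the size of the union of the support and its estimate, and $\sigma_*$ is an explicit parameter close to the $\sigma$ of Du and Wan. At arbitrary accuracy, we find the order attained by the best weight. For Gaussian matrices and $\sigma_*\to0$, we prove a sharp threshold at $K+\frac{2p}{2-p}K\log(n/K)/\log(1/\sigma_*)$. Error bounds for approximately $k$-sparse signals in two noise settings are also derived.

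*Mathematics subject classification:* 94A12, 60B20.

*Key words:* Signal recovery, Weighted $\ell_p$ minimization, Partial support information, Number of measurements, Sharp threshold.

## 1. Introduction

Compressed sensing seeks to reconstruct a sparse or nearly sparse signal $x\in\mathbb R^n$ from
$$y=Ax+z,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has few rows. The noise $z$ is usually confined to one of the sets
$$\mathcal B^{\ell_2}(\epsilon)=\{z:\|z\|_2\le\epsilon\},\qquad \mathcal B^{DS}(\epsilon)=\{z:\|A^Tz\|_\infty\le\epsilon\}.$$

Let $T_0$ index the $k$ largest entries of $x$ in absolute value, with ties broken by position. Suppose that an estimate $\tilde T$ is available, with $|\tilde T|=\rho k$ and $|T_0\cap\tilde T|=\alpha\rho k$. For $0<p\le1$ and $w\in[0,1]$, weighted $\ell_p$ minimization returns
$$\hat x\in\arg\min_u\{\|\mathrm w\circ u\|_p^p:\ y-Au\in\mathcal B\},\qquad \mathrm w_i=\begin{cases}w,&i\in\tilde T,\\1,&i\notin\tilde T,\end{cases}\tag{1.2}$$
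where $\circ$ is the entrywise product.

Sufficient conditions on the restricted isometry constant (RIC) were obtained in [9, 18] for $p=1$ and in [10, 11] for $p\le1$. For $\alpha\ge\frac12$, Du and Wan [5] proved stable recovery of approximately sparse signals in both noise settings. The prior information enters their RIC bound only through
$$\sigma=\Big[w^p+(1-w^p)(1+\rho-2\alpha\rho)^{\frac{2-p}{2}}\Big]^{\frac{2}{2-p}}.\tag{1.3}$$

An RIC condition does not involve the location of $\tilde T$. It therefore remains applicable when $\tilde T$ depends on $A$, for example when the estimate comes from an earlier video frame measured with the same matrix. We isolate this feature.

**Definition 1.1.** A pair $(T,\tilde T)$ is *admissible* if $|T|=k$, $|\tilde T|=\rho k$ and $|T\cap\tilde T|=\alpha\rho k$. A matrix $A$ is *universal* if, for every admissible pair, every $x$ supported in $T$ is the unique solution of (1.2) with $y=Ax$ and $\mathcal B=\{0\}$. The least number of rows of a universal matrix is denoted by $m^*(w)$.

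How many measurements does the support estimate save under this guarantee? And does $\sigma$, which arises in [5] from norm inequalities, measure the true saving?

Without prior information, the optimal order is $k+pk\log(en/k)$ [2, 8]. The closest work with prior information is by Mansour and Saab [13], who treat $p=1$ and estimates with at most $s\le k$ errors. For one fixed estimate and $w=0$, they show that $O(k+s\log(en/s))$ Gaussian measurements suffice. Their bound for all estimates at once has order $k\log(en/k)$ however small $s$ is, while their lower bound has order $k+s\log(en/s)$. We show that, in general, neither is the correct order for universal matrices.

In this paper, we find that order for all $p\in(0,1]$, with a lower bound valid for every matrix. We then optimize the weight at arbitrary accuracy and locate the exact Gaussian threshold for highly informative estimates.

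Several ingredients are adapted from earlier work. The upper bounds use the usual block decomposition with a ratio of restricted singular values, as in [7]. The lower bounds for arbitrary matrices use the volume method of [4, 8], and the superposition of codewords at geometric scales comes from [4]. The Gaussian converse requires very accurate sparse approximation in a random dictionary. Related results concern designed dictionaries [14], sparse regression codes at fixed distortion [19], and square Gaussian submatrices [17]. We borrow the division of columns into sections from [19] and prove the required statement directly.

Section 2 collects notation and lemmas. The results are stated in Section 3 and proved in Section 4. Section 5 evaluates the threshold in examples, and Section 6 concludes.

## 2. Preliminaries

The numbers of correctly estimated, missed and wrongly included indices are the integers
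$$a=\alpha\rho k,\qquad b=k-a,\qquad c=\rho k-a.$$
We put $K=k+c=|T\cup\tilde T|$ and assume $4\le k\le K\le n$. Define
$$q=\frac1p-\frac12,\qquad \nu=b+w^{1/q}a,\qquad \mu=b+w^pa\ge\nu,\qquad \sigma_*=\frac\nu K,$$
and
$$\Phi(s,t)=s+\frac{ps\log(en/s)}{\log(es/t)}\quad(0<t\le s\le n),\qquad \Phi(s,0)=s.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which are independent of $p$ as well. We write $h_S$ for the restriction of $h$ to $S$, $x_{-\max(k)}=x_{T_0^c}$, and $\mathbf 1_S$ for an indicator vector. A Gaussian matrix has independent $N(0,1)$ entries, and $\gamma_m$ is the standard Gaussian measure on $\mathbb R^m$.

**Proposition 2.1.** *If $\alpha\ge\frac12$ and $\rho\le1$, then $\sigma/12\le\sigma_*\le2\sigma$.*

*Proof.* Put $\omega=w^{1/q}$ and $t=(b+c)/k=1+\rho-2\alpha\rho\le1$. The bracket in (1.3) lies between $\max\{w^p,t^{1-p/2}\}$ and twice this number. Hence $\max\{\omega,t\}\le\sigma\le4\max\{\omega,t\}$. Similarly, $\max\{\omega,b/k\}\le\nu/k\le2\max\{\omega,b/k\}$. The hypotheses give $b/k\le t\le2b/k$ and $k\le K\le3k/2$, and the claim follows. □

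The first lemma is the standard null space characterization; see [12, 13] for $w=0$ and for $p=1$, respectively.

**Lemma 2.1.** *Fix $(T,\tilde T)$. Every $x$ supported in $T$ is the unique noiseless solution of (1.2) if and only if*
$$\|\mathrm w\circ h_T\|_p^p<\|\mathrm w\circ h_{T^c}\|_p^p\qquad\text{for all }h\in\ker A\setminus\{0\}.\tag{2.1}$$

*Proof.* For necessity, compare $h_T$ with $-h_{T^c}$. For sufficiency, use $\|\mathrm w\circ(x+h)\|_p^p\ge\|\mathrm w\circ x\|_p^p-\|\mathrm w\circ h_T\|_p^p+\|\mathrm w\circ h_{T^c}\|_p^p$. □

**Lemma 2.2** ([8, Lemma 2.3]). *For $1\le j<n$, there is a family $\mathcal U_j$ of at least $(n/4j)^{j/2}$ subsets of $\{1,\dots,n\}$, each of size $j$, whose pairwise intersections have size less than $j/2$.*

The next lemma is the volume argument of [8].

**Lemma 2.3.** (1) *Suppose that $\|x_i\|_p^p\le R$ for $1\le i\le L$, and that $\|u\|_p^p>r>0$ whenever $Au=A(x_i-x_{i'})$ with $i\ne i'$. Then $L\le(1+2R/r)^{m/p}$.*

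(2) *Suppose that $1\le j\le n/4$, $0<\kappa\le1$, and $\kappa\|h_S\|_p^p\le\|h_{S^c}\|_p^p$ for all $h\in\ker A$ and $|S|\le2j$. Then*
$$m\ge\frac{pj\log(n/4j)}{2\log(1+2/\kappa)}.$$

*Proof.* (1) Let $V$ be the image under $A$ of the unit $\ell_p$ ball. The sets $Ax_i+(r/2)^{1/p}V$ are disjoint and lie in $(R+r/2)^{1/p}V$. Compare volumes in the range of $A$.

(2) Let $v=\mathbf 1_I-\mathbf 1_{I'}$ for distinct $I,I'\in\mathcal U_j$, and let $S=\operatorname{supp}v$. For $h\in\ker A$,
$$\|v+h\|_p^p\ge\kappa\big(\|v+h_S\|_p^p+\|h_S\|_p^p\big)\ge\kappa\|v\|_p^p>\kappa j.$$
Apply (1) with $R=j$ and $r=\kappa j$. □

**Lemma 2.4.** *Let $(T,\tilde T)$ be admissible, let $\ell\ge1$ be an integer, and let $\theta\in(0,1]$ satisfy $\theta\ge2^{1/p}(\nu/\ell)^q$. Suppose that*
$$\theta\|v\|_2\le\|Av\|_2\le\|v\|_2\tag{2.2}$$
*whenever $v$ has at most $\ell$ nonzero entries outside $T\cup\tilde T$. If $\|\mathrm w\circ h_{T^c}\|_p^p\le\|\mathrm w\circ h_T\|_p^p+2\tau^p$ with $\tau\ge0$, then*
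$$\|h\|_2\le\frac3\theta\min\Big\{\|Ah\|_2,\ \frac{\sqrt{K+\ell}}{\theta}\|A^TAh\|_\infty\Big\}+\frac{2^{2/p+1}\tau}{\theta\ell^q}.\tag{2.3}$$
*In particular, (2.1) holds.*

*Proof.* Let $U=T\cup\tilde T$. Split $U^c$ into blocks $U_1,U_2,\dots$ of size $\ell$ in decreasing order of $|h_i|$, the last block possibly being smaller. Put $h_0=h_{U\cup U_1}$ and $\Gamma=\sum_{j\ge2}\|h_{U_j}\|_2$.

Hölder's inequality gives $\|\mathrm w\circ h_T\|_p\le\nu^q\|h_0\|_2$. Since $\|h_{U_{j+1}}\|_2\le\ell^{-q}\|h_{U_j}\|_p$,
$$\Gamma\le\ell^{-q}\|h_{U^c}\|_p\le2^{1/p-1}\ell^{-q}\big(\nu^q\|h_0\|_2+2^{1/p}\tau\big)\le\frac\theta2\|h_0\|_2+E,$$
where $E=2^{2/p-1}\ell^{-q}\tau$. We also have $\|Ah_0\|_2\le\|Ah\|_2+\Gamma$ and
$$\|Ah_0\|_2^2\le\sqrt{K+\ell}\,\|h_0\|_2\|A^TAh\|_\infty+\Gamma\|Ah_0\|_2.$$
Writing $M$ for the minimum in (2.3), we obtain $\theta\|h_0\|_2\le\|Ah_0\|_2\le M+\Gamma$. Hence $\|h_0\|_2\le2(M+E)/\theta$, and $\|h\|_2\le\frac32\|h_0\|_2+E$ gives (2.3). □

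We use two published facts on Gaussian variables.

**Lemma 2.5.** (1) ([3, Theorem II.13]) *For a Gaussian $m_1\times m_2$ matrix with $m_1\ge m_2$, each of the events $s_{\max}>\sqrt{m_1}+\sqrt{m_2}+t$ and $s_{\min}<\sqrt{m_1}-\sqrt{m_2}-t$ has probability at most $e^{-t^2/2}$, for $t>0$.*

(2) (Hypercontractivity [15]) *If $X,X'$ are jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariance $rI$, $0\le r\le1$, then $\mathbb P(X\in G,\,X'\in G)\le\gamma_m(G)^{2/(1+r)}$ for every Borel set $G$.*

Recall also that a Euclidean ball of radius $t$ in $\mathbb R^d$ has volume at most $(2\pi et^2/d)^{d/2}$, and that $Z\sim\gamma_m$ satisfies
$$\mathbb P(\|Z\|_2\le t\sqrt m)\le(\sqrt e\,t)^m,\qquad \mathbb P(\|Z\|_2>2\sqrt m)\le e^{-m/2}.\tag{2.4}$$

**Lemma 2.6.** *For every $\beta>0$ there is $\theta_0(\beta)>0$ with the following property. Let $0<\theta\le\theta_0(\beta)$ and $\lambda=\log(1/\theta)$. Fix at most $e^H$ index sets, each of size at most $s$. If $A$ is Gaussian and $m\ge(1+\beta)(s+H/\lambda)$, then, with probability at least $1-2e^{-m}$, the matrix $A/(4\sqrt{\lambda m})$ satisfies (2.2) for all $v$ supported in one of these sets.*

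*Proof.* Assume $\lambda\ge1$ and put $R=4\sqrt{\lambda m}$. By Lemma 2.5(1) with $t^2=2(H+m)$, all the relevant submatrices have norm at most $R$, except with probability $e^{-m}$.

Take $\theta$-nets of the corresponding unit spheres, with at most $e^H(3/\theta)^s$ points in total. By (2.4), the probability that some net point has $\|Av\|_2\le2\theta R$ is at most
$$e^{H+\lambda s-\lambda m}(24\sqrt{e\lambda})^m\le\big(24\sqrt{e\lambda}\,e^{-\beta\lambda/(1+\beta)}\big)^m.$$
This is at most $e^{-m}$ for large $\lambda$. Outside these two events, every unit vector in question satisfies $\theta R\le\|Av\|_2\le R$. □

The last lemma shows that sparse combinations of Gaussian columns hit any prescribed set that is not too small. Its proof adapts to Gaussian space the classical device of growing a set by random translates (cf. [6]).

**Lemma 2.7.** *Let $G\subseteq\mathbb R^m$ be closed with $\gamma_m(G)\ge e^{-L}$. Let $M\ge5$ be an integer and $\ell=\lceil L/\log(M/4)\rceil+1$. If $A$ is a Gaussian $m\times n'$ matrix, then, with probability at least $1-16\ell M^5/n'$, there is an $\ell$-sparse $u$ with $\|u\|_2=1$ and $Au\in G$.*

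*Proof.* Extend the columns to an infinite independent sequence and inspect them in order. Suppose that $\zeta=\gamma_m(G)<M^{-2}$, and define $\tau\in(0,1)$ by $\zeta^\tau=M^{-2}$. For $M$ unused columns $X_1,\dots,X_M$, put
$$G_i=\{y:\sqrt{1-\tau}\,y+\sqrt\tau X_i\in G\},\qquad W=\gamma_m\Big(\bigcup_iG_i\Big).$$
Then $\mathbb E\gamma_m(G_i)=\zeta$. Lemma 2.5(2), with correlations $1-\tau$ and $\tau$, gives
$$\mathbb E\gamma_m(G_1\cap G_2)\le\zeta^{1+\tau/2}=\zeta/M,\qquad \mathbb E\big[\gamma_m(G_1)^2\big]\le\zeta^{2-2\tau}=M^4\zeta^2.$$
Thus $\mathbb EW\ge M\zeta/2$ by Bonferroni's inequality, and $\mathbb EW^2\le M^6\zeta^2$. The Paley–Zygmund inequality yields $\mathbb P(W\ge M\zeta/4)\ge1/(16M^4)$.

Repeat with fresh columns until this event occurs, and then replace $G$ by $\bigcup_iG_i$. One replacement uses at most $16M^5$ columns on average. After at most $\ell-1$ replacements, the current set has measure at least $M^{-2}$. We then wait for a column lying in it, which takes at most $M^2$ columns on average.

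Now undo the replacements. Each step multiplies the coefficient vector by $\sqrt{1-\tau}$ and adds one new entry $\sqrt\tau$, so its Euclidean norm remains one. This produces $u$. Markov's inequality for the number of inspected columns completes the proof. □

## 3. Main Results

We begin with the optimal order over all measurement matrices.

**Theorem 3.1.** *For all parameters, $m^*(w)\lesssim\Phi(K,\nu)$. If $w^pc\le\mu$, and in particular if $\alpha\ge\frac12$ or $w=0$, then*
$$m^*(w)\asymp K+\frac{pK\log(en/K)}{\log(e/\sigma_*)},\tag{3.1}$$
*where the second term is zero when $\sigma_*=0$.*

**Remark 3.1.** For $\alpha\ge\frac12$ and $\rho\le1$, Proposition 2.1 turns (3.1) into
$$m^*(w)\asymp k+\frac{pk\log(en/k)}{\log(e/\sigma)}.$$
Thus the parameter of [5] governs the true cost, but only through its logarithm. For $\rho>1$, it can overstate the cost. If $\tilde T\supset T$ and $\rho=2$, then $\sigma=1$, whereas $\sigma_*=w^{1/q}/2$.

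The next result interpolates between one fixed estimate and all estimates. For a nonempty family $\mathcal F$ of sets of size $\rho k$, let $m^*_{\mathcal F}$ be the least number of rows when Definition 1.1 is required only for $\tilde T\in\mathcal F$.

**Corollary 3.1.** *Let $w=0$ and $b\ge1$. Let $r$ be an integer with $0\le r\le\rho k$ and $b+r\ge4$. Then*
$$\max_{|\mathcal F|\le\binom nr}m^*_{\mathcal F}\asymp K+\Phi(b+r,b).$$

For $r=0$ the order is $K+pb\log(en/b)$, consistent with [13] at $p=1$. For $r=\rho k$ it is (3.1).

With the best weight, no restriction on the accuracy is needed.

**Theorem 3.2.** *For all $\alpha$ and $\rho$,*
$$\min_{0\le w\le1}m^*(w)\asymp\min\{\Phi(k,k),\ \Phi(K,b)\}.\tag{3.2}$$
*One of the weights $w=1$ and $w=0$ attains this order.*

**Remark 3.2.** For $b\ge1$ and large $n$, the best weight multiplies the unweighted number of measurements by a factor of order
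$$\min\Big\{1,\ \frac{K/k}{\log(eK/b)}\Big\}.$$
The accuracy level 50% has no special role here. An estimate with $\alpha=1$ that misses half of the support saves only a bounded factor. An estimate with $\alpha=0.1$ saves an unbounded factor as $b/k\to0$.

For Gaussian matrices, the leading constant can be found.

**Theorem 3.3.** *Fix $p\in(0,1]$ and $\beta\in(0,1)$. Consider a sequence of parameters with $K\to\infty$, $n/K\to\infty$ and $0<\sigma_*\to0$. Assume that $\rho$ is bounded or that $w=0$. Put*
$$m_G=K+\frac{2p}{2-p}\cdot\frac{K\log(n/K)}{\log(1/\sigma_*)}.\tag{3.3}$$
*The probability that a Gaussian $m\times n$ matrix is universal tends to $1$ if $m\ge(1+\beta)m_G$, and tends to $0$ if $m\le(1-\beta)m_G$.*

No relation between the three rates of convergence is assumed, so either term of (3.3) may dominate.

Finally, we consider approximately sparse signals in the two noise settings.

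**Theorem 3.4.** (1) *There is an absolute constant $C$ with the following property. For every finite $D$ with $e\le D\le e/\sigma_*$, there is a matrix with*
$$m\le C\Big(K+\frac{pK\log(en/K)}{\log D}\Big)$$
*and $\|Av\|_2\le\|v\|_2$ for all $K$-sparse $v$, such that*
$$\|\hat x^{\ell_2}-x\|_2\le(CD)^{1/p}\big(\varepsilon+\epsilon+K^{-q}\|\mathrm w\circ x_{-\max(k)}\|_p\big),$$
$$\|\hat x^{DS}-x\|_2\le(CD)^{1/p}\big(\sqrt K(\varepsilon+\epsilon)+K^{-q}\|\mathrm w\circ x_{-\max(k)}\|_p\big).$$
*Here $x$ is arbitrary, $(T_0,\tilde T)$ is admissible, $z\in\mathcal B(\epsilon)$, and $\hat x$ is any solution of (1.2) with $\mathcal B=\mathcal B(\varepsilon)$, $\varepsilon\ge\epsilon$, in the indicated noise setting.*

(2) *Let $D\ge e$. Suppose that an arbitrary decoder $\Delta$ satisfies*
$$\|\Delta(Ax,\tilde T)-x\|_2\le D^{1/p}k^{-q}\|\mathrm w\circ x_{-\max(k)}\|_p$$
*whenever $(T_0,\tilde T)$ is admissible. Then $m\gtrsim k+pk\log(en/k)/\log D$.*

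**Remark 3.3.** For $\alpha\ge\frac12$ we have $K\le2k$, so the two parts match. A saving in the logarithmic term must be paid for in the stability constant, even when the estimate is perfect.

## 4. Proofs of the Main Results

### 4.1. Proof of Theorem 3.1

(i) *Upper bound.* Fix an integer $C_0\ge4e$ with $(4/C_0)^{1/2}\le\theta_0(1)$. For finite $D\in[e,e/\sigma_*]$, put
$$\ell=C_0K,\qquad s=K+\ell,\qquad\theta=\Big(\frac{4e}{C_0D}\Big)^{1/(2p)}.\tag{4.1}$$
Since $q\ge1/(2p)$,
$$2^{1/p}(\nu/\ell)^q\le(4\nu/\ell)^{1/(2p)}\le\theta\le\theta_0(1),\qquad \log(1/\theta)\ge\frac{\log D}{2p}.$$
If $s>n$, take the identity matrix. Otherwise apply Lemma 2.6 to all sets of size $s$, with $\beta=1$ and $H=s\log(en/s)$. In both cases we obtain a matrix that satisfies (2.2) on all $s$-sparse vectors and has
$$m\lesssim K+pK\log(en/K)/\log D.$$
It is universal by Lemmas 2.1 and 2.4. For $\nu>0$, choose $D=e/\sigma_*$.

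If $\nu=0$, then $b=w=0$, and universality means that $\ker A$ contains no nonzero $K$-sparse vector. A Vandermonde matrix with $K$ rows has this property.

(ii) *Lower bound.* Let $A$ be universal and $h\in\ker A\setminus\{0\}$. Arrange the numbers $|h_i|^p$ as $u_1\ge\dots\ge u_n$. Let $T$ consist of the first $k$ positions in this order, and $\tilde T$ of positions $b+1,\dots,K$. Then (2.1) reads
$$\sum_{i=1}^n\chi_iu_i<0,\qquad \chi=(\underbrace{1,\dots,1}_{b},\underbrace{w^p,\dots,w^p}_{a},\underbrace{-w^p,\dots,-w^p}_{c},-1,\dots,-1).\tag{4.2}$$
The partial sums $E_i=\chi_1+\dots+\chi_i$ are concave in $i$, with $E_0=0$, $E_k=\mu$ and $E_K=\mu-w^pc\ge0$. Therefore $E_i\ge0$ for $i\le K$, and $E_i\ge\mu i/K$ for $i\le K/2$. Summation by parts gives
$$\sum_{i\le s}\chi_iu_i=\sum_{i<s}E_i(u_i-u_{i+1})+E_su_s.$$

For $s=K$ this is nonnegative. By (4.2), $h$ cannot be $K$-sparse, and hence $m\ge K$. This settles the case $\nu=0$.

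Now take $s=2j$, where $j=\lfloor K/4\rfloor\ge K/7$. Then
$$\sigma_*\sum_{i\le2j}u_i\le\frac\mu K\sum_{i\le2j}u_i\le\sum_{i\le2j}\chi_iu_i<\sum_{i>2j}u_i.$$
For $\nu>0$, Lemma 2.3(2) yields
$$m\ge\frac{pK\log(n/K)}{14\log(3/\sigma_*)}.$$
Together with $m\ge K$, this proves (3.1). □

### 4.2. Proof of Corollary 3.1

Put $s_0=b+r\le K$, $\ell=C_0s_0$ and $\theta=(4b/\ell)^{1/(2p)}$. If $b+\ell>n$, the identity matrix gives the upper bound. Otherwise, Lemma 2.4 requires (2.2) only on the sets $\tilde T\cup S$ with $\tilde T\in\mathcal F$ and $|S|=b+\ell$. These have size at most $K+\ell$, and the logarithm of their number is at most $(C_0+2)s_0\log(en/s_0)$. Since $\log(1/\theta)\ge\log(es_0/b)/(2p)$, Lemma 2.6 gives the upper bound.

For the lower bound, fix $Q$ with $|Q|=\rho k-r$, and let $\mathcal F$ consist of all estimates containing $Q$. Then $|\mathcal F|\le\binom nr$. For $w=0$, condition (2.1) says that
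$$\|h_B\|_p^p<\|h_{(B\cup\tilde T)^c}\|_p^p$$
whenever $|B|=b$ and $B\cap\tilde T=\emptyset$. This forces $m\ge K$.

As in [1], let $P$ project orthogonally onto the complement of the span of the columns in $Q$. Every kernel vector of $PA_{Q^c}$ extends to one of $A$. Hence $PA_{Q^c}$ is universal in dimension $n'=n-K+s_0$, with $(r,b,0)$ in place of $(a,b,c)$. Theorem 3.1 gives
$$m\gtrsim ps_0\log(en'/s_0)/\log(es_0/b).$$
Finally, $s_0\log(n/n')\le s_0\log(K/s_0)\le K\le m$, so $n'$ may be replaced by $n$. □

### 4.3. Proof of Theorem 3.2

The choice $w=1$ is equivalent to $\tilde T=\emptyset$, for which $K=\nu=k$. Thus Theorem 3.1 gives $m^*(1)\asymp\Phi(k,k)$ and $m^*(0)\asymp\Phi(K,b)$.

Let $A$ be universal for some $w$. If $w^pc\le\mu$, then $m\gtrsim\Phi(K,\nu)\ge\Phi(K,b)$. We may therefore assume $w^pc>\mu\ge b$, so that $w>0$. By (2.1), for all disjoint $T,F$ of sizes $k,c$ and all nonzero $h\in\ker A$,
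$$w^p\|h_T\|_p^p<w^p\|h_F\|_p^p+\|h_{(T\cup F)^c}\|_p^p.\tag{4.3}$$
In particular, $m\ge k$.

(i) *Suppose that $m\le c$.* Let $h\in\ker A$ with $h_T\ne0$. Among the vectors $u$ supported in $T^c$ with $Au=-Ah_T$, choose a minimizer of $\|u\|_p^p$ with smallest support.

The columns indexed by this support are independent. Otherwise, along a kernel direction within the support, the objective would be concave up to the first zero crossing on either side. Having an interior minimum, it would be constant there, and we would reach a minimizer with smaller support.

Hence $|\operatorname{supp}u|\le m\le c$. Applying (4.3) to $h_T+u$ with $F\supseteq\operatorname{supp}u$ gives
$$\|h_T\|_p^p<\|u\|_p^p\le\|h_{T^c}\|_p^p.$$
Thus $A$ is universal for $w=1$, and $m\gtrsim\Phi(k,k)$.

(ii) *Suppose that $m>c$.* Then $m\ge K/2$, which settles the case $b=0$. Let $b\ge1$, so that $w^{-p}\le K/b$. Put $j=\lfloor k/4\rfloor$ and $J=\lfloor K/k\rfloor$, and consider the vectors
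$$\sum_{l=0}^{J-1}5^{-l/p}\,\mathbf 1_{I_l},\qquad (I_0,\dots,I_{J-1})\in\mathcal U_j^J.$$
Each satisfies $\|\cdot\|_p^p\le5j/4$.

If two sequences first differ at level $l$, write the difference of their vectors as $v+v'$, where $v$ is the contribution of level $l$. Then
$$\|v\|_p^p>5^{-l}j,\qquad\|v'\|_p^p\le5^{-l}j/2.$$
Moreover, $v$ is $k$-sparse and $v'$ has at most $2j(J-1)\le c$ nonzero entries. Choose $T\supseteq\operatorname{supp}v$ and $F\supseteq\operatorname{supp}v'\setminus T$. If $Au=A(v+v')$, the non-strict form of (4.3) for $h=v+v'-u$ gives
$$\|u\|_p^p\ge w^p\big(\|v\|_p^p-\|v'\|_p^p\big)>w^p5^{1-J}j/2.$$
By Lemma 2.3(1),
$$\frac{Jj}{2}\log\frac nk\le\frac mp\log(1+5^Jw^{-p})\le\frac mp\Big(J\log6+\log\frac Kb\Big).$$
Since $Jj\ge K/14$ and $J\le K/k$, we obtain
$$m\gtrsim\frac{pK\log(n/k)}{K/k+\log(K/b)}\gtrsim\min\Big\{pk\log\frac nk,\ \frac{pK\log(n/K)}{\log(eK/b)}\Big\}.$$
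Combining this with $m\ge K/2$ proves (3.2). □

### 4.4. Proof of Theorem 3.3

(i) *Recovery above the threshold.* Put $\ell=\lceil\beta K/4\rceil$, $s=K+\ell$, $H=s\log(en/s)$ and $\theta=2^{1/p}(\nu/\ell)^q$. Then $\log(1/\theta)\sim q\log(1/\sigma_*)\to\infty$, and eventually
$$(1+\beta/4)\Big(s+\frac{H}{\log(1/\theta)}\Big)=\big((1+\beta/4)^2+o(1)\big)m_G\le(1+\beta)m_G.$$
Lemmas 2.6, 2.4 and 2.1 give the first assertion.

(ii) *Failure below the threshold.* We construct a signal and an estimate for which a different vector has the same measurements and a smaller objective. All estimates below hold far enough along the sequence. Put
$$\theta=\sigma_*^q,\quad s=\lceil(1-\tfrac\beta4)K\rceil,\quad d=\lceil(1-\tfrac\beta2)K\rceil,\quad N=\Big\lfloor\frac n{2K}\Big\rfloor,\quad J=\lceil q\log_2N\rceil.$$
Deleting rows preserves failure of (2.1). It therefore suffices to treat
$$m=\Big\lfloor d\Big(1+\frac{\log N}{\log(1/\theta)}\Big)\Big\rfloor\ge(1-\beta)m_G.$$
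For this value,
$$m\ge d\ge K/2,\qquad\theta^{-(m-d)}\le N^d,\qquad m=o(K\log N).\tag{4.4}$$

Reserve the following disjoint sets of columns:

- sets $B$ and $B'$ of sizes $b$ and $\lceil\beta a/8\rceil$;
- $s$ sections of size $N$;
- $J+1$ blocks of size $\lfloor n/(4J+4)\rfloor$;
- one final block of size $2m$.

Together they contain at most $K+3n/4+2m\le n$ columns.

*Step 1: the signal.* The estimate will contain $B'$ and avoid $B$, so $\mathrm w_i=1$ on $B$ and $\mathrm w_i=w$ on $B'$. Let $\nu'=b+w^{1/q}|B'|\ge\beta\nu/8$. Define $v_i=(\mathrm w_i^{1/q}/\nu')^{1/2}$ on $B\cup B'$ and $v_i=0$ elsewhere. Then
$$\|v\|_2=1,\qquad\|\mathrm w\circ v\|_p=(\nu')^q.$$
Let $x=\Lambda v$, where the constant $\Lambda$ is chosen in Step 4, and put $g=Ax$. With probability tending to one, $\|g\|_2\le2\Lambda\sqrt m$.

*Step 2: sparse combinations approximate a set of large volume.* Let $\Xi$ consist of the vectors supported on the sections that have exactly one nonzero entry in each section, with value in $[s^{-1/2},2s^{-1/2}]$. Draw $\xi\in\Xi$ by choosing positions and values independently and uniformly, independently of $A$. Let $Y=A\xi+\theta Z$ with an independent $Z\sim\gamma_m$, and let $f$ be the density of $Y$ given $A$.

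If $\xi'$ is an independent copy of $\xi$ and $R=\|\xi-\xi'\|_2$, Gaussian convolution gives
$$\mathbb E\int f^2=\mathbb E\big[2\pi(2\theta^2+R^2)\big]^{-m/2}\le\mathbb E\max\{\theta,R\}^{-m}.$$

If the positions agree in at most $d$ sections, then $R^2\ge2(s-d)/s\ge\beta/4$. They agree in at least $d+1$ sections with probability at most $2^sN^{-d-1}$. Condition on such positions. On $d+1$ common coordinates, $\sqrt s\,\xi$ is uniform on a unit cube, so the conditional probability of $R\le t$ is at most
$$\Big(\frac{2\pi est^2}{d+1}\Big)^{(d+1)/2}\le(6t)^{d+1}.$$
Integrating, the conditional expectation of $R^{-d}$ is at most $(d+1)6^d$. Also $\max\{\theta,R\}^{-m}\le N^dR^{-d}$ by (4.4). Consequently,
$$\mathbb E\int f^2\le(4/\beta)^{m/2}+2^s(d+1)6^d\le e^{C_\beta m}.$$

Define the compact set
$$G_0=\{y:\ \|y\|_2\le5\sqrt m,\ \operatorname{dist}(y,A\Xi)\le2\theta\sqrt m\}.$$
Given $\xi$, the coordinates of $Y$ are independent centered Gaussians of variance at most $5$. Thus $\mathbb P(Y\notin G_0)\le2e^{-m/2}$ by (2.4). By Markov's inequality, with probability tending to one,
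$$\int_{G_0}f\ge\frac12\quad\text{and}\quad\int f^2\le e^{(C_\beta+1)m}.$$
The Cauchy–Schwarz inequality then gives $\operatorname{vol}(G_0)\ge\frac14e^{-(C_\beta+1)m}$. The set $g-G_0$ lies in the centered ball of radius $(2\Lambda+5)\sqrt m$. Hence
$$\gamma_m(g-G_0)\ge e^{-C_1m}$$
for a constant $C_1=C_1(\beta,\Lambda)\ge3$.

*Step 3: an exact representation of $g$.* Condition on the columns used so far. We apply Lemma 2.7 successively in the $J+1$ blocks, with $L=C_1m$ and $M=\lfloor N^{1/10}\rfloor$. By (4.4), the resulting sparsity $\ell$ is $o(K)$. The total probability of failure is $O(J^2N^{-1/2})=o(1)$.

The first application, to $g-G_0$, gives an $\ell$-sparse unit vector $u_0$ and a vector $\xi_0\in\Xi$ such that
$$g_1:=g-A(\xi_0+u_0)\quad\text{satisfies}\quad\|g_1\|_2\le2\theta\sqrt m.$$

We remove this residual by successive halving, in the spirit of the $\ell_p$ quotient property [16]. Put $t_j=2^{2-j}\theta$, and suppose that $\|g_j\|_2\le t_j\sqrt m$. The ball with center $g_j/t_j$ and radius $\sqrt m/2$ contains a unit cube and lies within distance $\frac32\sqrt m$ of the origin. Its Gaussian measure is therefore at least $e^{-3m}$. The next block supplies an $\ell$-sparse unit vector $u_j$ such that
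$$g_{j+1}:=g_j-t_jAu_j\quad\text{satisfies}\quad\|g_{j+1}\|_2\le t_{j+1}\sqrt m.$$
Do this for $j=1,\dots,J$.

By Lemma 2.5(1), the final block has smallest singular value at least $\sqrt m/4$ with probability tending to one. Thus $g_{J+1}=Au_*$ for a $2m$-sparse $u_*$ with $\|u_*\|_2\le2^{3-J}\theta$. Since $2m\le KN$ and $2^J\ge N^q$, we have $\|u_*\|_p\le8\theta K^q$. Also $\|u_j\|_p\le K^q$ and $\theta K^q=\nu^q$. Summing a geometric series, $u=u_*+\sum_{j=1}^Jt_ju_j$ satisfies
$$\|u\|_p\le C_p\nu^q,\qquad A(\xi_0+u_0+u)=Ax,$$
where $C_p$ depends only on $p$.

*Step 4: the estimate.* Let $V=\operatorname{supp}(\xi_0+u_0)$. Since $b\le\nu=o(K)$,
$$|B|+|B'|+|V|\le(1-\beta/8+o(1))K\le K.$$
Choose $\tilde T\supseteq B'\cup V$ of size $a+c$, disjoint from $B$. Let $T$ consist of $B$ and $a$ elements of $\tilde T$ that include $B'$. This pair is admissible, and $x$ is supported in $T$.

We have $w^{1/q}k\le\nu$. Since $w=0$ or $K/k$ is bounded, it follows that $wK^q=O(\nu^q)$. Using $\|\xi_0+u_0\|_2\le3$, we find that $x'=\xi_0+u_0+u$ satisfies
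$$\|\mathrm w\circ x'\|_p^p\le(3wK^q)^p+(C_p\nu^q)^p\le(C_2\nu^q)^p,$$
with $C_2$ independent of $\Lambda$. Choose $\Lambda=2C_2(8/\beta)^q$. Then $Ax'=Ax$ and
$$\|\mathrm w\circ x\|_p\ge2C_2\nu^q>\|\mathrm w\circ x'\|_p,$$
so $A$ is not universal. □

**Remark 4.1.** The last inequality is strict. Adding the same small vector to $x$ and $x'$ therefore gives a failing signal whose support is exactly $T$.

### 4.5. Proof of Theorem 3.4

(1) Take the matrix constructed from (4.1), and put $h=\hat x-x$. Since $x$ is feasible, the $p$-triangle inequality gives
$$\|\mathrm w\circ h_{T_0^c}\|_p^p\le\|\mathrm w\circ h_{T_0}\|_p^p+2\|\mathrm w\circ x_{-\max(k)}\|_p^p.$$
In the two settings we have $\|Ah\|_2\le\varepsilon+\epsilon$ and $\|A^TAh\|_\infty\le\varepsilon+\epsilon$, respectively. Both bounds follow from (2.3), because $\theta^{-1}\le\theta^{-2}\le(C_0D)^{1/p}$.

(2) Let $h\in\ker A$. The signals $h$ and $-h$ have the same set $T_0$ and the same measurements. Giving the decoder the same estimate for both yields $\|h\|_2\le D^{1/p}k^{-q}\|h_{T_0^c}\|_p$. By Hölder's inequality,
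$$\|h_{T_0}\|_p^p\le D\|h_{T_0^c}\|_p^p.$$
Hence $m\ge k$, and Lemma 2.3(2) with $j=\lfloor k/4\rfloor$ and $\kappa=1/D$ completes the proof. □

## 5. Numerical Examples

Let $n=k^2$ and $w=0$, and suppose that $\tilde T\subset T$ misses $b$ indices. Table 5.1 lists the limits given by Theorem 3.3. They are values of the formula, not simulation results.

*Table 5.1. The Gaussian threshold $m_G/k$.*

| | $b=1$ | $b\sim k^{1/2}$ | $b\sim k^{3/4}$ |
|---|---|---|---|
| $p=1$ | 3 | 5 | 9 |
| $p=0.5$ | 5/3 | 7/3 | 11/3 |
| $p=0.2$ | 11/9 | 13/9 | 17/9 |

Consider $p=1$ and a single missed index. Without an estimate, order $k\log k$ measurements are necessary. For one estimate fixed in advance, $k+O(\log k)$ Gaussian measurements suffice, as one sees by projecting out the known columns. For all estimates at once, the Gaussian threshold is $3k$.

## 6. Conclusions

When a guarantee must cover every support estimate of a given size and of accuracy at least 50%, prior information divides the term $pk\log(en/k)$ by a factor of order $\log(e/\sigma_*)$, and no matrix does better. At any accuracy, one of the weights $0$ and $1$ is optimal up to a constant. For Gaussian matrices, the exact coefficient as $\sigma_*\to0$ is $2p/(2-p)$.

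For $p<1$, these results concern global minimizers of (1.2). We have not determined the leading constant over all matrices, or the order of $m^*(w)$ for an individual weight with $w^pc>\mu$.
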